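# Nonzero-sum Linear Quadratic Deep Structured Games with Heterogeneous Weights: Exact Equilibria and Infinite Regress

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted linear quadratic (LQ) games in which finitely many players with unequal weights observe only their own state and the weighted average of all states. We prove three results for zero-mean nondegenerate Gaussian noise. First, an exact linear Nash equilibrium exists for every number $n\ge3$ of players and all positive weights. This requires convex costs that are positive definite in the states and in a player's own action, input matrices of full column rank, and a stability and hyperbolicity condition on the infinite-population model. Neither the weights nor the coupling need be small, but the equilibrium uses high gains and may be costly. Second, consider convex monotone games coupled only through the costs, with i.i.d. noises and stable infinite-population gains. If the largest weight times the coupling strength is small, an exact equilibrium lies near the mean-field one, and a preconditioned model-based policy gradient method reaches it at a rate independent of $n$. Third, in the scalar tracking game with $n\ge3$, nonzero dynamics coefficients and small nonzero coupling, this second equilibrium has no finite-dimensional linear realization unless all weights are equal.

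## I. Introduction

Policy optimization is now a standard way to design controllers for networks of decision makers. It converges globally for the LQ regulator [3], whereas in nonzero-sum LQ games it can fail even locally [4], and positive results need additional structure [5]. Deep structured games offer one such structure. Players interact through a weighted average of their states, called the deep state. Under *deep state sharing* (DSS), each player observes only this average and its own state. For equal weights, the equilibrium is described by a Riccati equation whose size does not depend on the number of players [2]. Roudneshin, Arabneydi and Aghdam [1] study policy gradient methods for that case.

Unequal weights are a main motivation for the model, but for the noncooperative DSS game, [1] and [2] obtain only approximate equilibria as the weights vanish. With equal weights, (a) all players use the same gains, so the deep state is a Markov process; (b) nobody needs to estimate another player's state; and (c) two gain matrices describe the equilibrium. With unequal weights, (a′) the future of the deep state depends on hidden individual states; (b′) every player must estimate these states and can manipulate the estimates of the others; and (c′) there is no evident finite list of sufficient statistics. To our knowledge, even the existence of an exact equilibrium was open.

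Other results on asymmetric information do not cover this game. The exact equilibria of [6], [7] use strategies that do not observe the deep state. The common-information method of [8] requires beliefs that do not depend on the strategies, and the signaling equilibria of [9] use publicly observed actions. The oligopoly models of [10], [11] involve manipulation of a public signal, but treat symmetric firms or a duopoly. The regress of forecasts about forecasts goes back to Townsend [12], and equilibria of infinite order are known in several economic models [13]–[15].

We prove existence for arbitrary positive weights under the assumptions listed in the abstract (Theorem 1). We then construct an exact equilibrium near the mean-field one (Theorem 2). In the weakly coupled scalar tracking game, we show that every departure from equal weights makes this equilibrium infinite-dimensional (Theorem 3). We borrow the description of strategies by closed-loop responses from system level synthesis, used for games in [16], frequency-domain optimality conditions as in [11], [15], and the nonstationary Wiener algebra of [17].

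Section II formulates the game, and Section III states the results. Section IV gives two examples, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

We write $\rho(\cdot)$ for the spectral radius and $B^+$ for a left inverse of a matrix $B$ of full column rank. Time starts at $t=0$.

There are $n$ players with weights $\alpha_i>0$ and $\sum_i\alpha_i=1$. For any family $(x^i)$, let $\bar x=\sum_i\alpha_ix^i$ and $\Delta x^i=x^i-\bar x$. The state $x^i_t\in\mathbb R^{d_x}$ and action $u^i_t\in\mathbb R^{d_u}$ satisfy

$$x^i_{t+1}=Ax^i_t+Bu^i_t+\bar A\bar x_t+\bar B\bar u_t+w^i_{t+1},\qquad x^i_0=w^i_0 .$$

Given $\gamma\in(0,1)$, player $i$ minimizes $J^i=\mathbb E\sum_t\gamma^tc^i_t$, where, with symmetric matrices and time indices omitted,

$$c^i=x^{i\top}Qx^i+2x^{i\top}S^x\bar x+\bar x^\top\bar Q\bar x+u^{i\top}Ru^i+2u^{i\top}S^u\bar u+\bar u^\top\bar R\bar u .$$

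A DSS strategy is a sequence of measurable maps $u^i_t=g^i_t(x^i_{0:t},\bar x_{0:t})$. It is *linear* if each map is linear.

**Assumption 1.** The vectors $w_t=(w^1_t,\dots,w^n_t)$ are zero-mean Gaussian and independent across time. Their covariance matrices are positive definite, and equal for all $t\ge1$.

Correlation across players is allowed.

**Problem 1.** Find linear DSS strategies such that no player can lower its cost by switching to any other DSS strategy, linear or not.

**Remark 1.** Such an equilibrium is also optimal from every stage $t_0$ onward, conditionally on almost every history of the player. Otherwise the player could gain by deviating from $t_0$ on those histories alone.

### A. Main challenges and contributions

The strategies determine the estimation problems forward in time, and the estimates determine the strategies backward in time. Thus backward induction does not apply. Best responses need not be contractive, and the strategy space is not compact.

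Our main idea is to let all players use a common high-gain filter of $\Delta x^i$. Its outputs cancel in the deep action, so it reveals nothing. It makes unilateral departures expensive, so the heterogeneous corrections that carry private information become small even when the game is strongly coupled. In the high-gain limit the equilibrium conditions become affine, and we can solve them.

## III. Main Results

We use the gauge transformation of [2]. The pairs $\Delta y^i=(\Delta x^i,\Delta u^i)$ and $\bar y=(\bar x,\bar u)$ follow the systems $(A_1,B_1)=(A,B)$ and $(A_2,B_2)=(A+\bar A,B+\bar B)$, driven by $\Delta w^i$ and $\bar w$. Put

$$\mathbf Q=\begin{bmatrix}Q&Q+S^x\\Q+S^x&Q+2S^x+\bar Q\end{bmatrix},\qquad \mathbf R=\begin{bmatrix}R&R+S^u\\R+S^u&R+2S^u+\bar R\end{bmatrix}.$$

Then $c^i=y^{i\top}\Pi y^i$, where $y^i=(\Delta y^i,\bar y)$ and $\Pi_{jk}=\operatorname{diag}(\mathbf Q^{jk},\mathbf R^{jk})$.

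### A. The policy gradient

Let $\mathcal A$ consist of the block matrices $X=(X_{t,s})_{t,s\ge0}$ whose diagonals each converge and for which

$$\|X\|=\sum_{k\in\mathbb Z}\ \sup_{t-s=k}\|X_{t,s}\|<\infty .$$

This norm is complete and submultiplicative. Lower triangular elements are *causal* and form $\mathcal A_+$, and upper triangular elements are *anticausal*. We write $[X]_+$ for the causal part, $z$ for the unit delay, and $\Sigma$ for the block diagonal covariance of $w$.

Let $L^2$ be the space of processes with $\mathbb E\sum_t\gamma^t|v_t|^2<\infty$. Each $X\in\mathcal A_+$ is bounded on $L^2$. Its adjoint is $X^\dagger_{s,t}=\gamma^{t-s}X_{t,s}^\top$, and $\|X^\dagger\|\le\|X\|$.

The *symbol* of $X$ is $X(z)=\sum_k(\lim_tX_{t+k,t})z^k$. Taking symbols respects products and causal parts. It sends $X^\top$ to $X(1/z)^\top$ and $X^\dagger$ to $X(\gamma/z)^\top$. We identify time-invariant operators with their symbols. If $X$ and $Y$ are causal and time-invariant, then $X^\dagger Y$ is time-invariant.

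**Lemma 1.** *Let Assumption 1 hold and $\Pi\succeq0$. Fix a linear profile and a player $i$. Suppose that $\Phi,G,H\in\mathcal A_+$ have the following properties.*

1. *Every strategy of player $i$ yields $y^i=\Phi w+Gv$ for a process $v$ adapted to $Hw$, and its strategy in the profile yields $v=0$.*
2. *If $J^i<\infty$, then $v\in L^2$.*

*Then its strategy in the profile is a best response, provided that*

$$\nabla^i:=[G^\dagger\Pi\Phi\,\Sigma H^\top]_+=0 .$$

*Proof.* Let $f=G^\dagger\Pi\Phi w$. A deviation of finite cost changes the cost by

$$2\sum_t\gamma^t\,\mathbb E[v_t^\top f_t]+\sum_t\gamma^t\,\mathbb E[(Gv)_t^\top\Pi(Gv)_t].$$

If $\nabla^i=0$, then $f_t$ is uncorrelated with $(Hw)_{0:t}$. These variables are jointly Gaussian with zero mean, so the first sum vanishes. The second is nonnegative. ∎

Below, $Hw$ carries the same information as the observations of player $i$ when nobody deviates. A deviation adds a strictly causal linear function of $v$ to these observations. By induction on $t$, strategies therefore correspond exactly to processes $v$ adapted to $Hw$.

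The derivative of $J^i$ with respect to the coefficient of $(Hw)_s$ in $v_t$ is $2\gamma^t\nabla^i_{t,s}$. Hence $\nabla^i$ is the player's policy gradient, and it must vanish at an equilibrium. Strictly anticausal terms of $G^\dagger\Pi\Phi$ do not contribute to $\nabla^i$. We write $\equiv$ for equality up to such terms.

For gains $\theta_j$ such that $L_j=A_j-B_j\theta_j$ has $\rho(L_j)<1$, define

$$Y_j=\begin{bmatrix}I\\-\theta_j\end{bmatrix}(I-zL_j)^{-1},\qquad N_j=\begin{bmatrix}0\\I\end{bmatrix}+Y_jzB_j .$$

These are the responses to noise and to an added input. Note that $[\theta_j\ \ I]N_j=I$.

We always take $\theta_1$ to be the optimal discounted gain for $(A,B,Q,R)$, with Riccati matrix $M$. After a common change of action coordinates, $R+\gamma B^\top MB=I$. The optimality condition $R\theta_1=\gamma B^\top ML_1$ then gives

$$N_1^\dagger\Pi_{11}N_1=I,\qquad [N_1^\dagger\Pi_{11}Y_1]_+=0. \tag{1}$$

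Finally, let $T=N_1^\dagger\Pi_{12}N_2$.

### B. Existence for arbitrary weights

**Assumption 2.**

1. $\mathbf Q\succ0$, $\mathbf R\succeq0$ and $R\succ0$, and $B_1,B_2$ have full column rank.
2. $\rho(L_1)<1$, and there is a gain $\theta_2$ with $\rho(L_2)<1$.
3. $\det T(z)\ne0$ for $\gamma\le|z|\le1$.

The last item is a hyperbolicity condition on the infinite-population model. No item involves $n$ or the weights. Remark 3 gives a standard sufficient condition for items 2 and 3.

Fix $k\ge1$ and $\varepsilon>0$. Put $h=\gamma^{-k/2}z^k$ and $h_-=\gamma^{-k/2}z^{k-1}$, so that $h^\dagger h=I$. For $P\in\mathcal A_+$, let

$$\Phi_1=Y_1+\varepsilon^{-1}N_1h_-B^+,\qquad \Phi_2=Y_2+N_2P .$$

Denote their state and action rows by $\Phi_j^x$ and $\Phi_j^u$. Each $\Phi_j^x$ has identity diagonal blocks, so it has a causal, possibly unbounded, inverse. Given $a^i,b^i\in\mathcal A_+$, player $i$ uses the DSS strategy

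$$\begin{gathered}
d^i=(\Phi_1^x)^{-1}\Delta x^i,\qquad e=(\Phi_2^x)^{-1}\bar x,\\
u^i=\Phi_1^ud^i+\Phi_2^ue+\nu^i,\qquad \nu^i=\varepsilon(a^id^i+b^ie).
\end{gathered}\tag{2}$$

Let $\nabla^i$ be the gradient for the signal $(d^i,e)$, and let $\Sigma^i$ be the covariance of $(\Delta w^i,\bar w)$. Define the normalized gradient

$$\mathcal F^i(\varepsilon,a,b,P)=\frac{\varepsilon}{1-\alpha_i}\nabla^i(\Sigma^i)^{-1}.$$

**Theorem 1 (Existence).** *Let Assumptions 1 and 2 hold. For every $n\ge3$ and all positive weights, the game has a linear Nash equilibrium under DSS whose states and actions are bounded in mean square.*

*More precisely, there are an integer $k$, a bounded linear map $\mathcal R$ and a point $\xi_0$ with the following property. For every $r>0$ and all sufficiently small $\varepsilon>0$, the preconditioned gradient iteration*

$$\xi\leftarrow\xi-\mathcal F(\varepsilon,\mathcal R\xi)$$

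*is a contraction of ratio $1/2$ on the ball $\|\xi-\xi_0\|\le r$. At its fixed point, strategy (2) with $(a,b,P)=\mathcal R\xi$ is such an equilibrium.*

*Proof.* See Appendix A. ∎

**Remark 2.** Theorem 1 makes no claim of efficiency. The response to individual noise is of order $1/\varepsilon$, and the admissible $\varepsilon$ depends on the weights. The closed-loop responses are bounded, but the filters in (2) may be unstable in isolation.

### C. The equilibrium near the mean field

**Assumption 3.** $\bar A=\bar B=0$ and $\Pi\succeq0$. The matrices $Q$, $R$, $Q+S^x$ and $R+S^u$ are positive definite. The gain $\theta_2$ is the optimal discounted gain for $(A,B,Q+S^x,R+S^u)$, and $\rho(L_1),\rho(L_2)<1$. The processes $w^i$ are i.i.d. across players.

**Remark 3.** Under the conditions on the matrices in Assumption 3, $N_1=N_2K$, where $K=[\theta_2\ \ I]N_1$ has the bounded causal inverse $[\theta_1\ \ I]N_2$. Apply the argument for (1) to the second regulator. For a constant $\bar F\succ0$, it gives

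$$[N_1^\dagger\Pi_{12}Y_2]_+=0,\qquad T=K^\dagger\bar F. \tag{3}$$

Thus $T$ and $T^{-1}$ are anticausal elements of $\mathcal A$, and items 2 and 3 of Assumption 2 hold.

Under Assumption 3, a player can reconstruct its own noise. Consider the strategies

$$u^i=-\theta_1x^i-(\theta_2-\theta_1)\bar x+\nu^i,\qquad \nu^i=a^iw^i+b^ie,\qquad e=(I-zL_2)\bar x. \tag{4}$$

The choice $a=b=0$ is the infinite-population strategy of [1], [2]. Put $\mathbf S=\operatorname{diag}(S^x,S^u)$, $\bar{\mathbf S}=\operatorname{diag}(\bar Q,\bar R)$, and

$$\delta=(\|\mathbf S\|+\|\bar{\mathbf S}\|)\max_i\alpha_i,\qquad \|(a,b)\|=\max_i(\|a^i\|+\|b^i\|).$$

**Theorem 2 (Population-independent convergence).** *Let Assumptions 1 and 3 hold and $n\ge2$. There are $\delta_0,r_0,C>0$, independent of $n$ and of the weights, such that the following holds when $\delta\le\delta_0$.*

*Exactly one profile (4) with $\|(a,b)\|\le r_0$ is a Nash equilibrium, and it satisfies $\|(a,b)\|\le C\delta$. The preconditioned gradient iteration (10) of Appendix B converges to it with ratio $1/2$ from every point of this ball.*

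*The constants can be chosen uniformly over compact sets of single-player data satisfying the assumptions.*

*Proof.* See Appendix B. ∎

### D. Infinite regress

A strategy is *finite-dimensional* if it is generated from $(x^i,\bar x)$ by a linear system, possibly time-varying, whose state has a fixed finite dimension. The equal-weight equilibria of [1], [2] need no internal state at all.

**Theorem 3 (No finite-dimensional realization).** *Consider the scalar tracking game*

$$x^i_{t+1}=Ax^i_t+Bu^i_t+w^i_{t+1},\qquad c^i=Q(x^i-\lambda\bar x)^2+R(u^i)^2,$$

*with $A,B\ne0$, $Q,R>0$ and $|A-B\theta_1|<1$. Let Assumption 1 hold, with noises i.i.d. across players. Suppose that $n\ge3$ and that the weights are not all equal.*

*Then, for all sufficiently small $\lambda\ne0$, some player's strategy in the equilibrium of Theorem 2 is not finite-dimensional.*

*Proof.* See Appendix C. ∎

The proof shows that one transfer function of the equilibrium has a multivalued analytic continuation. The theorem concerns the equilibrium near the mean field and does not classify other equilibria.

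## IV. Examples

**Example 1.** Let $A=0.8$, $B=0.2$, $Q=R=1$ and $\bar A=\bar B=S^u=\bar R=0$. Take any $S^x>-1$ and $\bar Q>(S^x)^2$. Then $\mathbf Q\succ0$, and both regulators have closed-loop poles in $(0,0.8)$ for every $\gamma$. By Remark 3, Assumption 2 holds. Under Assumption 1, Theorem 1 gives an equilibrium however large $S^x$ is, including for the weights $(0.9,0.09,0.01)$.

**Example 2.** Take the game of Theorem 3 with weights $(1/6,1/3,1/2)$. In the notation of Appendix C,

$$o_1^0(\tau)=\frac{1/9}{1-\tau/3}+\frac{1/4}{1-\tau/2}$$

vanishes at $\tau_*=13/5$. The transfer function of the lightest player branches near this zero. For equal weights, $o_1^0$ has one pole and no zero, so the obstruction disappears.

## V. Conclusions

Under Assumptions 1 and 2, deep state sharing supports an exact linear equilibrium for all positive weights and all $n\ge3$. Under Assumptions 1 and 3 and for small $\delta$, a gradient method corrects the mean-field strategy to an exact equilibrium at a rate independent of $n$. In the weakly coupled scalar tracking game with unequal weights, no finite-dimensional linear policy class contains that equilibrium. Both iterations are model-based and act on infinite-dimensional parameters. Model-free versions, and efficient equilibria for large weights, remain open.

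## References

[1] M. Roudneshin, J. Arabneydi and A. G. Aghdam, "Reinforcement learning in nonzero-sum linear quadratic deep structured games: Global convergence of policy optimization," *IEEE CDC*, 2020.

[2] J. Arabneydi, A. G. Aghdam and R. P. Malhamé, "Explicit sequential equilibria in LQ deep structured games and weighted mean-field games," arXiv:1912.03931.

[3] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[4] E. Mazumdar, L. Ratliff, M. Jordan and S. Sastry, "Policy-gradient algorithms have no guarantees of convergence in linear quadratic games," *AAMAS*, 2020.

[5] B. Hambly, R. Xu and H. Yang, "Policy gradient methods find the Nash equilibrium in N-player general-sum linear-quadratic games," *J. Mach. Learn. Res.*, 2023.

[6] B.-C. Wang, H. Zhang, M. Fu and Y. Liang, "Decentralized strategies for finite population linear-quadratic-Gaussian games and teams," arXiv:2206.05754.

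[7] P. Plank and Y. Zhang, "Learning distributed equilibria in linear-quadratic stochastic differential games: An α-potential approach," arXiv:2602.16555.

[8] A. Gupta, A. Nayyar, C. Langbort and T. Başar, "Common information based Markov perfect equilibria for linear-Gaussian games with asymmetric information," *SIAM J. Control Optim.*, 2014.

[9] D. Vasal and A. Anastasopoulos, "Signaling equilibria for dynamic LQG games with asymmetric information," *IEEE Trans. Control Netw. Syst.*, 2021.

[10] A. Bonatti, G. Cisternas and J. Toikka, "Dynamic oligopoly with incomplete information," *Rev. Econ. Stud.*, 2017.

[11] B. Taub, "Signal-jamming in the frequency domain," *Games Econ. Behav.*, 2023.

[12] R. Townsend, "Forecasting the forecasts of others," *J. Polit. Econ.*, 1983.

[13] I. Makarov and O. Rytchkov, "Forecasting the forecasts of others: Implications for asset pricing," *J. Econ. Theory*, 2012.

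[14] Z. Huo and N. Takayama, "Rational expectations models with higher-order beliefs," *Rev. Econ. Stud.*

[15] D. Bernhardt, P. Seiler and B. Taub, "Speculative dynamics," *Econ. Theory*, 2010.

[16] O. Neto, M. Mulas and F. Corona, "SLS-BRD: A system-level approach to seeking generalised feedback Nash equilibria," arXiv:2404.03809.

[17] I. Gohberg, M. Kaashoek and H. Woerdeman, "The band method for positive and strictly contractive extension problems: An alternative version and new applications," *Integral Equations Operator Theory*, 1989.

## Appendix A. Proof of Theorem 1

**Step 1: The closed loop.** We have $\sum_i\alpha_id^i=0$ and $(I-zA_j)\Phi_j^x-zB_j\Phi_j^u=I$. Hence, for arbitrary inputs $\nu^i$ in (2),

$$\begin{aligned}
d^i&=\Delta w^i+zB\Delta\nu^i,&\qquad e&=\bar w+zB_2\bar\nu,\\
\Delta y^i&=\Phi_1\Delta w^i+G_1\Delta\nu^i,&\bar y&=\Phi_2\bar w+G_2\bar\nu,
\end{aligned}\tag{5}$$

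where $G_1=N_1(I+h/\varepsilon)$ and $G_2=N_2(I+PzB_2)$.

Let player $i$ deviate by adding $v$ to $\nu^i$. For bounded $(a,b)$ and small $\varepsilon$, a Neumann series solves the first line of (5) together with (2). It gives

$$\Delta\nu^i=\varepsilon\Theta^iw+D_1v,\qquad \bar\nu=\varepsilon\Theta^0w+D_2v .$$

It also gives $(d^i,e)=H^iw$ plus a strictly causal function of $v$. All these operators lie in $\mathcal A_+$ and are analytic in $(\varepsilon,a,b)$. At $\varepsilon=0$,

$$D_1=(1-\alpha_i)I,\quad D_2=\alpha_iI,\quad H^iw=(\Delta w^i,\bar w),\quad \Theta^iw=\vartheta^i-\bar\vartheta,$$

where $\vartheta^i=a^i\Delta w^i+b^i\bar w$. Thus property 1 of Lemma 1 holds with $G=(G_1D_1,G_2D_2)$.

**Step 2: The limit of the gradient.** When $v=0$,

$$\Delta y^i=Y_1\Delta w^i+\varepsilon^{-1}N_1h_-B^+\Delta w^i+N_1(\varepsilon+h)\Theta^iw,$$

and

$$\varepsilon G^\dagger\Pi y^i=D_1^\dagger(\varepsilon+h^\dagger)N_1^\dagger(\Pi_{11}\Delta y^i+\Pi_{12}\bar y)+\varepsilon D_2^\dagger G_2^\dagger(\Pi_{21}\Delta y^i+\Pi_{22}\bar y).$$

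By (1), the only term singular in $\varepsilon$ is $\varepsilon^{-1}D_1^\dagger h^\dagger h_-B^+\Delta w^i$. Since $h^\dagger h_-=z^\top$, this term is strictly anticausal and drops out of the gradient. Therefore $\mathcal F$ extends analytically to $\varepsilon=0$.

Let $\kappa_i=\alpha_i/(1-\alpha_i)$. After division by $1-\alpha_i$, the terms that contribute at $\varepsilon=0$ are

$$\vartheta^i-\bar\vartheta+h^\dagger N_1^\dagger\Pi_{12}\Phi_2\bar w+(I+\kappa_iG_2^\dagger\Pi_{21}N_1)h_-B^+\Delta w^i. \tag{6}$$

Let $\mathsf E_i$ replace each $w_s$ by its conditional expectation given $(\Delta w^i_s,\bar w_s)$. Let $\mathsf E_0$ do the same given $\bar w_s$. Identify a pair of causal operators, such as $(a^i,b^i)$, with the process it forms from $(\Delta w^i,\bar w)$. Then

$$\mathcal F^i(0,a,b,P)=\vartheta^i-\mathsf E_i\bar\vartheta+r^i(P), \tag{7}$$

where $r^i(P)$ is the causal part of the last two terms of (6). This map is affine in $(a,b,P)$.

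**Step 3: The linear part of (7) has a bounded right inverse.** Fix a time $s$ and give the linear functionals of $w_s$ the covariance inner product. Let $V_i$ be the functionals of $(w^i_s,\bar w_s)$, and $V_0$ those of $\bar w_s$.

We have $V_1\cap V_2=V_0$. Indeed, compare the coefficients of $w^3_s$ in two representations of a common element. The coefficients of $\bar w_s$ must agree, and then the remaining coefficients vanish.

The map $(\vartheta^i)\mapsto(\vartheta^i-\mathsf E_i\bar\vartheta)$ on $\prod_iV_i$ is self-adjoint for the $\alpha$-weighted inner product. Its quadratic form is $\sum_i\alpha_i\|\vartheta^i-\bar\vartheta\|^2$. Its kernel is therefore the diagonal copy of $V_0$, and its range is $\{(r^i):\mathsf E_0\bar r=0\}$.

Apply this to each row of each block of a causal operator. Only two covariance matrices occur, so the resulting solution operator is bounded in $\mathcal A_+$.

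It remains to produce the component $\mathsf E_0\bar r$ by a choice of $P$. Write $\mathsf E_0\sum_i\alpha_i\kappa_i\Delta w^i=C\bar w$, with $C$ block diagonal. The linear part of $P\mapsto\mathsf E_0\bar r(P)$ is

$$\mathcal LP=\big[h^\dagger TP+(PzB_2)^\dagger N_2^\dagger\Pi_{21}N_1h_-B^+C\big]_+ .$$

By Assumption 2, $T(z)^{-1}$ has a Laurent expansion on a neighborhood of $\gamma\le|z|\le1$. Let $E_k$ be the sum of its terms of degree less than $-k$. Then $E_k\to0$ uniformly on a smaller neighborhood, and $U_k=(T^{-1}-E_k)h$ is a causal symbol.

The time-invariant operators $h^\dagger TU_k$ and $U_k^\dagger N_2^\dagger\Pi_{21}N_1h_-$ have symbols

$$I-(TE_k)(z)\qquad\text{and}\qquad z^{-1}\big(I-(TE_k)(\gamma/z)\big)^\top .$$

They converge in $\mathcal A$ to $I$ and $z^\top$. For causal $X$, the operator $(XzB_2)^\dagger z^\top B^+C$ is strictly anticausal. Hence $X\mapsto\mathcal L(U_kX)$ converges in operator norm to the identity.

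Fix $k$ so large that this map is invertible. Choosing first $P$ and then $\vartheta$ gives a bounded right inverse $\mathcal R$ of the linear part of (7).

**Step 4: The fixed point.** Now $\mathcal F(0,\mathcal R\xi)=\xi-\xi_0$, where $\xi_0=-\mathcal F(0,0)$. The iteration map is

$$\xi\mapsto\xi_0+\mathcal F(0,\mathcal R\xi)-\mathcal F(\varepsilon,\mathcal R\xi).$$

The map $\mathcal F$ is built from bounded multilinear operations and the Neumann series of Step 1. So the difference above and its derivative in $\xi$ are $O(\varepsilon)$, uniformly on bounded sets. For small $\varepsilon$, the iteration is a contraction of ratio $1/2$ on the given ball. At its fixed point every $\nabla^i$ vanishes.

**Step 5: Deviations of finite cost.** Suppose $J^i<\infty$. Since $\mathbf Q\succ0$, both $\Delta x^i$ and $\bar x$ lie in $L^2$. The dynamics and the rank conditions give $\Delta u^i,\bar u\in L^2$. Apply the left inverses of $N_1,N_2$ to (5). With $Z=PzB_2$, we obtain

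$$(\varepsilon+h)D_1v\in L^2,\qquad (I+Z)D_2v\in L^2 .$$

Since $Z$ is strictly causal, $(-Z)^k=Wh$ for some $W\in\mathcal A_+$. With $V=\sum_{j<k}(-Z)^j$, we have $V(I+Z)+Wh=I$. Consequently,

$$\alpha_i^{-1}V(I+Z)D_2+(1-\alpha_i)^{-1}W(\varepsilon+h)D_1=I+O(\varepsilon),$$

uniformly on the ball. This operator is invertible in $\mathcal A_+$ and maps $v$ into $L^2$. Causal operators act by finite sums, so these identities apply to any process $v$. Hence $v\in L^2$.

Lemma 1 shows that the profile is an equilibrium. Its closed-loop responses lie in $\mathcal A_+$, which gives the mean-square bound. ∎

## Appendix B. Proof of Theorem 2

All constants below are independent of $n$ and the weights, and uniform over compact sets of data. We work in a small ball $\|(a,b)\|\le r_0$. Stabilizing Riccati solutions depend smoothly on the data, so

$$\|\theta_2-\theta_1\|+\|T-I\|=O(\|\mathbf S\|).$$

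Let $\hat y^i=(x^i,u^i)$. Under (4), we have $e=\bar w+zB\bar\nu$ and

$$\bar y=Y_2\bar w+N_2\bar\nu,\qquad \hat y^i=\bar y+Y_1\Delta w^i+N_1\Delta\nu^i .$$

With $\Gamma_j=(I-zB\bar b)^{-1}(I+zBa^j)$, it follows that

$$e=\sum_j\alpha_j\Gamma_jw^j,\qquad \bar\nu=\sum_j\alpha_j(a^j+\bar b\,\Gamma_j)w^j .$$

We take $H^iw=(w^i,\sum_{j\ne i}\alpha_j\Gamma_jw^j)$.

Describe a deviation by the change $v$ that it causes in $u^i+\theta_1x^i$. It changes $\hat y^i$ by $N_1v$ and $\bar y$ by $N_2\Lambda_iv$, where

$$\Lambda_i=\alpha_i\Big(I-\alpha_i(\theta_2-\theta_1)N_2^x-\sum_{j\ne i}\alpha_jb^jzB\Big)^{-1}.$$

For small $r_0$ and $\delta$, we have $\|\Lambda_i\|\le2\alpha_i$.

Completing the square and using $\Pi\succeq0$ shows that finite cost implies $\hat y^i+\Pi_{11}^{-1}\mathbf S\bar y\in L^2$. Multiplying by $[\theta_1\ \ I]$ gives $(I+O(\delta))v\in L^2$, with the error term in $\mathcal A_+$. So $v\in L^2$, and Lemma 1 applies.

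By (1) and (3), the process $f^i=G^\dagger\Pi\Phi w$ is

$$\begin{aligned}
f^i&=N_1^\dagger(\Pi_{11}\hat y^i+\mathbf S\bar y)+\Lambda_i^\dagger N_2^\dagger(\mathbf S\hat y^i+\bar{\mathbf S}\bar y)\\
&\equiv\nu^i+(T-I)\bar\nu+\Lambda_i^\dagger N_2^\dagger(\mathbf S\hat y^i+\bar{\mathbf S}\bar y).
\end{aligned}\tag{8}$$

For $j\ne i$, the coefficient of $w^j$ in each of $\hat y^i$, $\bar y$, $\nu^i$ and $\bar\nu$ is $\alpha_j$ times a uniformly bounded operator. Write $f^i\equiv f^i_iw^i+\sum_{j\ne i}\alpha_jf^i_jw^j$. Then

$$f^i_i=a^i+\alpha_ib^i\Gamma_i+O(\delta),\qquad f^i_j=b^i\Gamma_j+(T-I)(a^j+\bar b\,\Gamma_j)+O(\delta).$$

The derivatives of the remainders in $(a,b)$ are also $O(\delta)$.

Put $\beta_i=\sum_{j\ne i}\alpha_j^2$ and $\omega_{ij}=\alpha_j^2/\beta_i$, and let $\Sigma_\circ$ be the covariance of $w^i$. The normalized gradient is

$$\mathcal G^i=\nabla^i\operatorname{diag}(\Sigma_\circ,\beta_i\Sigma_\circ)^{-1}=\Big([f^i_i]_+,\ \Big[\sum_{j\ne i}\omega_{ij}f^i_j\Sigma_\circ\Gamma_j^\top\Big]_+\Sigma_\circ^{-1}\Big). \tag{9}$$

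With $\tilde a^i=a^i+\alpha_ib^i$, define the linear map

$$\mathcal M(a,b)^i=\Big(\tilde a^i,\ b^i+\Big[(T-I)\Big(\sum_{j\ne i}\omega_{ij}\tilde a^j+\bar b\Big)\Big]_+\Big).$$

The coefficients of every sum over players are nonnegative and add up to at most one. Hence $\mathcal G(0)=O(\delta)$, and the derivative of $\mathcal G-\mathcal M$ is $O(\delta+r_0)$ on the ball.

The map $\mathcal M$ has a uniformly bounded inverse. Its first components give $\tilde a$. The weighted average of its second components then gives $[T\bar b]_+$. Since $T^{-1}$ is anticausal, $\bar b=[T^{-1}[T\bar b]_+]_+$. This determines each $b^i$ and then each $a^i$.

Choose $r_0$ small, and then $\delta_0$ small. The iteration

$$(a,b)\leftarrow(a,b)-\mathcal M^{-1}\mathcal G(a,b) \tag{10}$$

is a contraction of ratio $1/2$ on the ball. Its fixed point has norm $O(\delta)$ and is the only zero of $\mathcal G$ there. The zeros of $\mathcal G$ in the ball are exactly the equilibria in the ball. ∎

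## Appendix C. Proof of Theorem 3

For small $\lambda$, Assumption 3 holds and $\delta=O(\lambda)$. The weights are fixed in all estimates. By uniqueness in Theorem 2, players of equal weight use the same strategy.

If some weight is repeated, let player 1 have such a weight. Otherwise, let player 1 have the smallest weight.

Put $\mu=A-B\theta_1=AR/(R+\gamma B^2M)\ne0$ and

$$X^i=(1-\mu z)x^i=w^i+zB(u^i+\theta_1x^i).$$

By (4), $X^i=\varphi_iw^i+\psi_i\bar X$. Here $\varphi_i=1+zBa^i=1+O(\lambda)$, and $\psi_i=O(\lambda)$ is strictly causal.

Suppose that the strategy of player 1 is finite-dimensional. Setting its input $\bar x$ to zero gives a finite-dimensional realization of $\varphi_1$. The blocks $\{(\varphi_1)_{t,s}:s<t_0\le t\}$ therefore have rank bounded independently of $t_0$. Letting $t_0\to\infty$ shows that the Hankel matrix of the symbol has finite rank. By Kronecker's theorem, $\varphi_1(z)$ is rational.

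We show that this is impossible. From now on we work with symbols.

**Step 1: An algebraic system outside the unit disc.** Set

$$p(z)=\frac{\gamma QB^2}{(1-\mu z)(1-\gamma\mu/z)},\qquad \tau=\lambda p(z).$$

We have $\bar X=(1-\bar\psi)^{-1}\sum_j\alpha_j\varphi_jw^j$. A deviation $v$ changes $X^i$ by $zBv$ and $\bar X$ by $\ell_izBv$, where

$$\ell_i=\alpha_i\Big/\Big(1-\sum_{j\ne i}\alpha_j\psi_j\Big).$$

By the first line of (8), up to terms that do not affect the gradient, $zBf^i$ equals

$$X^i-w^i-\tau\big[\bar X+\ell_i^\dagger(X^i-\lambda\bar X)\big].$$

The coefficient of $w^i$ in this expression is $(1-\tau\ell_i^\dagger+\alpha_im_i)\varphi_i-1$. For $j\ne i$, the coefficient of $w^j$ is $\alpha_jm_i\varphi_j$. Here

$$m_i=\frac{(1-\tau\ell_i^\dagger)\psi_i-\tau(1-\lambda\ell_i^\dagger)}{1-\bar\psi}=\psi_i-\lambda p+O(\lambda^2).$$

Define

$$o_i=\sum_{j\ne i}\alpha_j^2\varphi_j(1/z)\varphi_j(z),\qquad \mathsf c_i=(1-\tau\ell_i^\dagger+\alpha_im_i)\varphi_i,\qquad \mathsf n_i=m_io_i .$$

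The vanishing of (9) says that $\mathsf c_i$ and $\mathsf n_i$ contain only nonpositive powers of $z$. In the second condition we have cancelled $(1-\bar\psi(1/z))^{-1}$, which is anticausal with an anticausal inverse.

Thus, on $|z|=1$, the values $\zeta_i=\varphi_i(z)$ solve

$$\zeta_i\Big(1-\tau\ell_i^\dagger+\frac{\alpha_i\mathsf n_i}{o_i}\Big)=\mathsf c_i,\qquad o_i=\sum_{j\ne i}\alpha_j^2\varphi_j(1/z)\,\zeta_j. \tag{11}$$

Apart from $\tau$, all coefficients of (11) are analytic for $|z|>1$ and continuous up to the circle. Uniformly on that region,

$$\begin{gathered}
\mathsf c_i=1+O(\lambda),\qquad \varphi_j(1/z)=1+O(\lambda),\qquad \ell_i^\dagger=\alpha_i+O(\lambda),\\
\mathsf n_i=-\lambda\beta_ip_-+O(\lambda^2).
\end{gathered}$$

Here $p_-$ is the part of $p$ with nonpositive powers. The last estimate uses the strict causality of $\psi_i$.

The only exterior pole of $p$ is the simple pole $z_0=1/\mu$, and

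$$c_*:=p_-(z_0)=\frac{\gamma QB^2}{(1-\gamma\mu^2)^2}>0 .$$

Near $z_0$ we use $\tau$ as a coordinate. On compact sets of nonzero $\tau$, we have $z(\tau)=z_0+O(\lambda)$. By Cauchy's estimates, the four coefficients displayed above then differ from their values at $z_0$ by $O(\lambda^2)$.

**Step 2: Continuation toward a zero of $o_1$.** For fixed $\tau$, the limit of (11) as $\lambda\to0$ has the solution

$$\zeta_j^0(\tau)=\frac1{1-\alpha_j\tau},\qquad o_i^0(\tau)=\sum_{j\ne i}\frac{\alpha_j^2}{1-\alpha_j\tau}.$$

Take a large closed disc in the $\tau$-plane. Remove small disjoint open discs, away from $0$, around the points $1/\alpha_j$ and the zeros of all $o_i^0$. Call the resulting set $\mathcal T$. For small $\lambda$, the set $\{|z|\ge1:\lambda p(z)\in\mathcal T\}$ is the exterior of the unit disc with finitely many small holes near $z_0$. It is connected and contains the unit circle.

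On this set, the implicit function theorem gives a unique solution of (11) near $\zeta^0(\tau)$, analytic in the interior. Call it the *principal branch*. It agrees with $\varphi$ on the unit circle. Since $\varphi_1$ is rational,

$$\zeta_1=\varphi_1(z(\tau)) \tag{12}$$

holds on the principal branch near $z_0$. By the identity theorem, (12) holds on every connected smooth curve of solutions $(\tau,\zeta_1)$ that continues this branch. In particular, *$\tau$ is injective on any such curve.*

By the choice of player 1, both of the two largest distinct weights occur in $o_1^0$. Between their reciprocals, $o_1^0$ increases from $-\infty$ to $+\infty$ with positive derivative. It therefore has a simple zero $\tau_*$ there.

Put $q_j=\alpha_j^2\zeta_j^0(\tau_*)$. For $\alpha_j\ne\alpha_l$, the equality $q_j=q_l$ would force $\tau_*=1/\alpha_j+1/\alpha_l$. This number exceeds the reciprocal of the second largest distinct weight, which is impossible. So distinct weights give distinct $q_j$. In particular,

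$$o_j^0(\tau_*)=q_1-q_j\ne0\qquad\text{whenever }\alpha_j\ne\alpha_1 .$$

**Step 3: The local curve.** Use a single unknown $\zeta$ for all players of weight $\alpha_1$. Near $(\tau,\zeta)=(\tau_*,\zeta_1^0(\tau_*))$, solve the equations of the other players for their unknowns by the implicit function theorem. The remaining equation of (11) is

$$UV=\lambda,\qquad U=o_1(\tau,\zeta),\qquad V=\frac{\mathsf c_1-(1-\tau\ell_1^\dagger)\zeta}{\alpha_1\zeta\,\mathsf n_1/\lambda}. \tag{13}$$

In the limit $\lambda\to0$, the set $V=0$ is the graph $\zeta=\zeta_1^0(\tau)$, and $\partial_\zeta V\ne0$. Along this graph, $dU/d\tau=(o_1^0)'\ne0$. Hence $(U,V)$ are holomorphic coordinates on a fixed small bidisc, uniformly for small $\lambda$.

For $\lambda\ne0$, equation (13) defines a connected smooth annulus in this bidisc. Where $|U|$ is a fixed positive number and $V=O(\lambda)$, the annulus is part of the principal branch, provided the holes in $\mathcal T$ were chosen small enough.

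**Step 4: A repeated weight.** If $\alpha_1$ is repeated, the limit of $U$ has $\partial_\zeta U\ne0$. The coordinate $\tau$ then has nonzero derivatives $A'$ and $B'$ along the two limiting axes.

Parametrize the annulus by $U=\sqrt\lambda\,\eta$ and $V=\sqrt\lambda/\eta$. Locally uniformly for $\eta\ne0$,

$$\frac{\tau(U,V)-\tau(0,0)}{\sqrt\lambda}\longrightarrow A'\eta+\frac{B'}\eta .$$

The limit is nonconstant and not injective. By Hurwitz's theorem, $\tau$ is not injective on the annulus for any sufficiently small $\lambda\ne0$. This contradicts Step 2.

**Step 5: Pairwise distinct weights.** Now follow the other end of the annulus, where $U=O(\lambda)$. Let $\Omega$ be a large disc in the $\zeta$-plane with small closed discs removed around the $n$ distinct points $\pi_j=q_j/\alpha_j^2$.

For $\zeta\in\Omega$, $\tau=\tau_*$ and $j\ne1$, the limit of $o_j$ is $\alpha_1^2\zeta-q_j$. We therefore also remove small discs around the points

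$$\sigma_j=q_j/\alpha_1^2,\qquad j=1,\dots,n .$$

These are pairwise distinct by Step 2, and $\sigma_1=\pi_1=\zeta_1^0(\tau_*)$. Only the points $\sigma_j$ will be singular below.

The elimination in Step 3 is valid throughout $\Omega$, for $\tau$ near $\tau_*$. The remaining equation tends to $o_1^0(\tau)=0$. It thus has a unique analytic solution $\tau(\zeta)=\tau_*+O(\lambda)$ on $\Omega$. If the disc removed around $\sigma_1$ is small enough, this graph overlaps the annulus. It is therefore a continuation of the principal branch.

Below, $K_\lambda$ denotes bounded quantities independent of $\zeta$, which may change from line to line. For $j\ne1$, equation (11) gives

$$\zeta_j=\zeta_j^0(\tau)+\lambda K_\lambda+\lambda\,\frac{c_*\alpha_j\beta_j\zeta_j^0(\tau_*)^2}{\alpha_1^2(\zeta-\sigma_j)}+O(\lambda^2).$$

Equation (13) gives

$$o_1=\lambda K_\lambda+\lambda\,\frac{c_*\alpha_1\beta_1\sigma_1^2}{\zeta-\sigma_1}+O(\lambda^2).$$

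Substitute both expansions into the definition of $o_1$ in (11), and use $(o_1^0)'(\tau_*)\ne0$. We obtain

$$\frac{\tau(\zeta)-\tau_*}{\lambda}=K_\lambda+\sum_{j=1}^n\frac{\varrho_j}{\zeta-\sigma_j}+O(\lambda),$$

where every $\varrho_j$ is nonzero and independent of $\lambda$.

The sum is a rational function of degree $n$. Choose $\Omega$ to contain two points at which it takes the same value. By Hurwitz's theorem, $\tau(\zeta)$ is not injective for any sufficiently small $\lambda\ne0$. This again contradicts Step 2.

Hence $\varphi_1$ is not rational, and the strategy of player 1 is not finite-dimensional. ∎
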